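# The Regularization That Newton Systems Need: Line-Search Algorithms and a Sharp Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization finds an $\epsilon$-approximate critical point of a smooth nonconvex function in the optimal $\mathcal O(\epsilon^{-3/2})$ iterations, at the price of regularizing the Newton system. We determine how much of this regularization is necessary. An algorithm may use gradients, Hessian-vector products and exact solutions of systems $(\nabla^2f(x)+M)s=v$, with adaptively chosen $x$, $v$ and $M\succeq0$. We prove a lower bound for all deterministic algorithms of this kind that depends only on the median eigenvalues of the matrices $M$. A line-search algorithm and its subspace version attain this bound up to an absolute constant. With $M=\lambda I$, the complexity is $\Theta(\min\{\epsilon^{-7/4},\max\{\lambda^{-3},\lambda^{1/2}\epsilon^{-7/4}\}\})$, so the optimal order is reached only for $\lambda$ of order $\sqrt\epsilon$. Unregularized Newton systems give no worst-case improvement over first-order methods. This last statement holds for randomized algorithms, and also for strictly convex functions with an arbitrarily small Hessian Lipschitz constant.

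## 1 Introduction

Consider the unconstrained minimization of a function with Lipschitz continuous gradient and Hessian. Cubic regularization [15] and its adaptive version ARC [6] drive the gradient norm below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations, and no algorithm does better in high dimension [3]. Gradients alone give $\mathcal O(\epsilon^{-7/4})$ [11]. That order was recently shown to be sharp by Zhou [20] for deterministic methods, improving on [4], and by Zhang et al. [19] for randomized ones.

The faster rate is obtained from regularized Newton systems, often several per iteration. Bergou, Diouane and Gratton [1] observed that a suitable iteration dependent norm turns ARC into a line search along the *unregularized* Newton direction. One linear system per successful iteration then suffices, and any available solver for that system can be used. Their bound is $\mathcal O(\epsilon_d^{-9/2}\epsilon^{-3/2})$, under the assumption that the cosine between the Newton direction and the gradient is always at least $\epsilon_d$ in absolute value. When this fails, they return to Euclidean ARC. They conclude by suggesting that the Newton direction is suitable for line-search methods of optimal complexity.

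This raises a general question. Can unregularized Newton solves, combined in any way with gradients, give the optimal complexity? If not, how much regularization is needed, and can a good choice of norm replace it?

Existing lower bounds do not answer this. Those in [3] allow access to the whole Hessian, and those in [4, 19, 20] allow no linear solve. Cartis, Gould and Toint [7] give slow examples for Newton's method and for a class of regularized Newton methods. In that class each step is the solution of one system, so algorithms that recombine many solutions are not covered. The difficulty is that the inverse of a tridiagonal Hessian is dense: on the usual chain functions, one solve can reveal a long part of the chain.

This paper answers the question for deterministic algorithms, up to absolute constants. With all problem constants fixed, the number of operations needed with the regularization $\lambda I$, $\lambda=\epsilon^a$, is as follows.

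| regularization | complexity |
|---|---|
| $0\le a\le 1/2$ | $\Theta(\epsilon^{-7/4+a/2})$ |
| $1/2\le a\le 7/12$ | $\Theta(\epsilon^{-3a})$ |
| $a\ge7/12$, or $\lambda=0$ | $\Theta(\epsilon^{-7/4})$ |

Changing $\lambda$ adaptively does not improve on the best value used, and neither does changing the norm. In particular, the angle assumption of [1] cannot be removed by any safeguard made of $\mathcal O(\epsilon^{-3/2})$ gradients, Hessian-vector products and unregularized solves.

The lower bounds are the main contribution. We start from a nonconvex chain as in [4], and we separate its nonlinear terms by long quadratic pieces as in [20]. The new ingredient is one extra variable per link, tuned to the regularization that the algorithm has just chosen, which stops the solution of the linear system at that link. The idea is that of a dynamic vibration absorber [9].

We organize the paper as follows. Section 2 gives the framework and the results. Section 3 proves the upper bounds. Section 4 constructs the hard functions, and Section 5 derives the lower bound. Section 6 treats randomized algorithms and convex problems. Conclusions are given in Section 7.

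## 2 Newton Framework Using Regularized Linear Systems

### 2.1 Framework

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. Let $\mathcal F$ be the class of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ with $L_1$-Lipschitz gradient, $L_2$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. A point is *$\epsilon$-critical* if $\|\nabla f(x)\|\le\epsilon$.

An algorithm accesses $f$ through *calls*. A call is a triple $(x,v,M)$ with $x,v\in\mathbb R^n$ and $M$ symmetric positive semidefinite. Its answer is
$$
f(x),\qquad \nabla f(x),\qquad \nabla^2f(x)v,\qquad \{s:(\nabla^2f(x)+M)s=v\}.
$$
The system may be indefinite or singular. Taking $v=0$ gives its null space.

The $t$-th call $(x_t,v_t,M_t)$ is an arbitrary function of the previous answers, and the output is the point of the last call. There is no span, descent or memory restriction. We count calls, not outer iterations. The algorithms of [1] with exact Hessians, apart from the fallback, use only $M=0$.

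The *shift* $\lambda_t$ of the $t$-th call is the median eigenvalue of $M_t$, meaning its $\lceil n/2\rceil$-th smallest one. Set
$$
\gamma=\sqrt{L_2\epsilon},\qquad K=\Delta\sqrt{L_2}\,\epsilon^{-3/2},\qquad \kappa=L_1/\gamma .
$$
The optimal second-order and first-order complexities are then of orders $K$ and $K\sqrt\kappa$. Define the *worth* of a shift by
$$
W(\lambda)=\max\Big\{\kappa^{-1/2},\ \min\big\{(\lambda/\gamma)^3,\ (\gamma/\lambda)^{1/2}\big\}\Big\},\qquad W(0)=\kappa^{-1/2}.
$$

**Assumption 2.1.** Both $K$ and $\kappa$ exceed a sufficiently large absolute constant.

This holds whenever $\epsilon$ is small enough. Below, $c>0$ and the constants hidden in $\asymp$ and $\Theta$ are absolute. So are those in $\mathcal O$, unless stated otherwise.

### 2.2 Complexity results

**Theorem 2.1.** *Let Assumption 2.1 hold. There is $n_0=\mathcal O(\kappa K^2)$ such that, for every $n\ge n_0$ and every deterministic algorithm, some $f\in\mathcal F$ has the following property: if $x_{T+1}$ is $\epsilon$-critical, then*
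$$
\sum_{t=1}^T W(\lambda_t)> cK. \tag{1}
$$

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $\lambda\ge0$. A deterministic algorithm using only $M=\lambda I$ finds an $\epsilon$-critical point of every $f\in\mathcal F$, in every dimension, within $\mathcal O(K/W(\lambda))$ calls.*

**Corollary 2.3.** *Let Assumption 2.1 hold and $n\ge n_0$. For deterministic algorithms:*

1. *If the shifts are restricted to a nonempty set $\Lambda\subset[0,\infty)$, the optimal worst-case number of calls is $\Theta(K/\sup_\Lambda W)$.*
2. *An algorithm that always succeeds within $\frac c2K\sqrt\kappa$ calls satisfies $\sum_t\lambda_t^3\ge\frac c2L_2^2\Delta$ on some $f\in\mathcal F$.*
3. *Suppose that an algorithm always succeeds within $AK$ calls. Let $\theta=c/(2A)$ and assume $\kappa\ge\theta^{-2}$. On some $f\in\mathcal F$, at least $cK/2$ of its calls satisfy $\theta^{1/3}\gamma\le\lambda_t\le\theta^{-2}\gamma$.*

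**Proof.** Item 1 combines the two theorems. Item 2 follows from (1), the bound $W(\lambda)\le\kappa^{-1/2}+(\lambda/\gamma)^3$ and the identity $K\gamma^3=L_2^2\Delta$. In item 3, each call outside the stated range has worth at most $\theta$, so these calls contribute at most $cK/2$ to (1). Every other call has worth at most $1$. ∎

Item 2 is a converse to the analysis of cubic regularization, in which the shifts of the accepted steps satisfy $\sum_k\lambda_k^3=\mathcal O(L_2^2\Delta)$. Item 3 says that every algorithm of optimal order must regularize as ARC does on a constant fraction of its calls.

For unregularized systems, neither randomization nor convexity changes the conclusion.

**Theorem 2.4.** *Consider randomized algorithms that use only $M=0$.*

1. *Let Assumption 2.1 hold. There is a dimension $n$ such that, for every such algorithm, some $f\in\mathcal F$ makes the first $\lfloor cK\sqrt\kappa\rfloor$ points $x_t$ all fail to be $\epsilon$-critical with probability at least $1/2$.*
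2. *Let $L_1,L_2,R>0$ and $T\ge1$. There is a dimension $n$ such that, for every such algorithm, there is a function $f$ with everywhere positive definite Hessian, $L_1$-Lipschitz gradient, $L_2$-Lipschitz Hessian and minimizer $\|x^*\|\le R$ for which, with probability at least $1/2$,*
$$
\min_{t\le T}f(x_t)-f(x^*)\ge\frac{L_1R^2}{60\,(T+1)^2}.
$$

Both bounds are attained by first-order methods [11, 14]. The bound in item 2 does not depend on $L_2$, whereas regularized solves give $\mathcal O(L_2R^3/T^{7/2})$ up to logarithmic factors [12, 5]. Letting $L_1$ grow shows that, with $M=0$, Lipschitz continuity of the Hessian alone gives no dimension-free bound at all.

## 3 A Line-Search Algorithm and Its Subspace Version

At the current point $x$, write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $q(s)=g^\top s+\frac12s^\top Hs$. We use the Taylor bounds
$$
f(x+s)\le f(x)+q(s)+\tfrac{L_2}6\|s\|^3,\qquad \|\nabla f(x+s)-g-Hs\|\le\tfrac{L_2}2\|s\|^2. \tag{2}
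$$

### 3.1 Small shifts

The next algorithm keeps the sign rule of [1] and adds a shift. It needs no angle condition. The underlying alternative, that a regularized direction is either a good step or a direction of negative curvature, appears in related forms in [16, 10].

> **Algorithm 1.** *Data:* $0<\lambda\le\gamma$, $r=\lambda/(2L_2)$ and $x=0$. Repeat:
>
> 1. If $H+\lambda I$ is singular, let $s\ne0$ be a null vector. Otherwise solve $(H+\lambda I)s=-g$, and return $x+s$ if $\|s\|\le r$.
> 2. Choose $d=\pm s/\|s\|$ with $g^\top d\le0$. Replace $x$ by $x+rd$, or by any better point found by a line search along $d$.

**Proposition 3.1.** *Algorithm 1 returns an $\epsilon$-critical point after at most $1+10K(\gamma/\lambda)^3$ iterations.*

**Proof.** At termination, (2) gives $\|\nabla f(x+s)\|\le\lambda r+L_2r^2/2<\lambda^2/L_2\le\epsilon$.

At any other iteration, either $d^\top Hd=-\lambda$, or $\|s\|>r$ and
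$$
d^\top Hd=-\lambda-g^\top s/\|s\|^2\le-\lambda+|g^\top d|/r .
$$
In both cases $q(rd)\le-\lambda r^2/2$. By (2), $f$ decreases by at least $5\lambda r^2/12=5\lambda^3/(48L_2^2)$. The total decrease is at most $\Delta$. ∎

### 3.2 Large shifts

We now use a polynomial or rational Krylov subspace [17], in the spirit of [2]. The residual polynomials are classical [13].

**Proposition 3.2.** *Let Assumption 2.1 hold. An $\epsilon$-critical point can be found with $\mathcal O(K\sqrt\kappa)$ calls that ignore the linear solves. For $\lambda\ge\gamma$, one can also be found with $\mathcal O(K\sqrt{\lambda/\gamma})$ calls with $M=\lambda I$.*

**Proof.** Let $\nu=\gamma/3$ and $r=\nu/L_2$. By (2), a step satisfying
$$
\|s\|\le r,\qquad q(s)\le-\nu r^2/2 \tag{3}
$$
decreases $f$ by at least $\nu r^2/3=\gamma^3/(81L_2^2)$. At most $81K$ such steps can be taken. We show how to find either such a step or an $\epsilon$-critical point, assuming $g\ne0$.

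For the first claim, set $J=H$ and $b=L_1+2\nu$. For the second, set $J=(H+\lambda I)^{-1}$ and $b=\lambda-2\nu$. If $H+\lambda I$ is singular, a null vector of length $r$ and suitable sign already satisfies (3).

Let $k=\lceil\sqrt{b/\nu}\,\rceil$ and $\mathcal L=\operatorname{span}\{g,Jg,\dots,J^{k+1}g\}$. In $k+3$ calls we obtain $\mathcal L$ and the compression $\hat H$ of $H$ to $\mathcal L$. If some $s\in\mathcal L$ satisfies (3), we take it. Suppose that none does.

Then $\hat H\succ-\nu I$, so $G=\hat H+2\nu I\succ\nu I$. Let $p=G^{-1}g$. For $0\le t\le1$,
$$
q(-tp)\le-\tfrac t2\,g^\top p\le-\tfrac t2\nu\|p\|^2 .
$$
If $\|p\|>r$, the choice $t=r/\|p\|$ gives (3). Hence $\|p\|\le r$, and the choice $t=1$ shows that $g^\top G^{-1}g\le\nu r^2$.

Let $\phi_k$ be the polynomial of degree $k$ defined by
$$
\phi_k(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.
$$
It satisfies $\phi_k(0)=1$. On $[0,1]$ it satisfies $|\phi_k(w)|\le1$ and $w\phi_k(w)^2\le(2k+1)^{-2}$. In the two respective cases, put
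$$
\pi(u)=\phi_k(u/b),\qquad \pi(u)=\frac b{u+b}\,\phi_k\Big(\frac u{u+b}\Big).
$$
On the spectrum of $G$ we have $|\pi(u)|\le1$ and $u\pi(u)^2\le\nu$. Both $\pi(u)$ and $\hat\pi(u)=(1-\pi(u))/u$ are polynomials of degree at most $k+1$, in $u$ in the first case and in $1/(u+b)$ in the second.

Define $\hat J$ from $\hat H$ as $J$ is defined from $H$. Then $\hat J^jg=J^jg$ for $j\le k+1$. In the first case this is immediate. In the second, it follows by induction after projecting $(H+\lambda I)J^jg=J^{j-1}g$ onto $\mathcal L$. Therefore $\pi(G)g=\pi(H+2\nu I)g$, and the same holds for $\hat\pi$.

The step $s=-\hat\pi(G)g=-(I-\pi(G))p$ thus satisfies $\|s\|\le2r$ and
$$
\|g+(H+2\nu I)s\|^2=\|\pi(G)g\|^2\le\nu\,g^\top G^{-1}g\le\nu^2r^2 .
$$
By (2), $\|\nabla f(x+s)\|\le\nu r+4\nu r+2L_2r^2=7\epsilon/9$. ∎

An iteration of Algorithm 1 with the step $rd$ takes at most two calls. Theorem 2.2 follows by choosing the best of the three bounds.

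## 4 On the Construction of the Hard Functions

We work in normalized units, in which $\gamma\asymp1$. A parameter $h\in(0,1]$ plays the role of $\kappa^{-1/2}$, and the worth becomes
$$
w(\lambda)=\max\{h,\min\{\lambda^3,\lambda^{-1/2}\}\}.
$$

### 4.1 A nonconvex chain with variable lengths

Let $\tau=1/100$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[-\tau,\tau]\cup[2,\infty)$ and $1$ on $(-\infty,-2\tau]\cup[2\tau,1]$. Set $V(z)=-\int_0^z\psi$, so that $V\ge-2$.

Take lengths $\ell_1,\dots,\ell_N\in[h,3]$. Put $t_0=0$, and let $t_i$ be the first index for which
$$
D_i=\ell_{t_{i-1}+1}+\dots+\ell_{t_i}\ge1 .
$$
We call $t_1,\dots,t_{N_*}$ the *marked* indices. Then $1\le D_i\le4$ and $N_*\le\sum_t\ell_t$. Whether $t$ is marked depends only on $\ell_1,\dots,\ell_t$.

Set $m_t=1$ if $t$ is marked and $m_t=h$ otherwise. With $z_0=1$, define
$$
S(z)=\sum_{t=1}^N\frac{(z_t-z_{t-1})^2}{2\ell_t}+\sum_{t\text{ marked}}V(z_t).
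$$

**Lemma 4.1.** *Suppose that $N_*\ge2$ and $|z_t|\le\tau$ at the last two marked indices. Then there is $p\in[0,1]^N$ such that, with $p_0=0$,*
$$
\nabla S(z)^\top p<-\tau,\qquad \sum_tm_tp_t^2\le9,\qquad \sum_t\ell_t\Big(\frac{p_{t-1}+p_t}2\Big)^2\le8 .
$$

**Proof.** For $1\le i<N_*$, let $p$ equal $1$ at $t_i$, vanish for $t\le t_{i-1}$ and $t\ge t_{i+1}$, and be affine in $\ell_1+\dots+\ell_t$ on each of the two pieces in between. The last two inequalities follow from $h\le\ell_t$ and $D_i+D_{i+1}\le8$.

Write $a_i=z_{t_i}$ and $d_i=(a_{i-1}-a_i)/D_i$. The sums telescope and give
$$
\nabla S(z)^\top p=d_{i+1}-d_i-\psi(a_i).
$$
Suppose, for a contradiction, that $d_{i+1}\ge d_i+\psi(a_i)-\tau$ for all $1\le i<N_*$.

Let $j<N_*$ be the first index with $a_j<1/2$. Then $d_j>0$. If $a_j\le2\tau$, then $d_j\ge0.12$. Otherwise $\psi(a_j)=1$, so $d_{j+1}\ge0.99$ and $a_{j+1}<1/2$. In both cases, some index $i\le N_*$ has $a_i<1/2$ and $d_i\ge0.12$.

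From that index on, as long as $d_i\ge0.11$, the values $a_i$ decrease by at least $0.11$ per step. They stay below $1/2$, and at most one of them lies in $(-2\tau,2\tau)$. At that one, $d_i$ drops by at most $\tau$. At all the others $\psi(a_i)=1$, and $d_i$ increases. By induction $d_{N_*}\ge0.11$, which contradicts $d_{N_*}\le2\tau$. ∎

### 4.2 Cells tuned to a shift

The Euclidean variables are $\xi=(y_1,\zeta_1,\dots,y_N,\zeta_N)$, and we set $z_t=\zeta_t/\sqrt{m_t}$. The pair $(y_t,\zeta_t)$ is *cell* $t$. Let $E_t$ be the subspace spanned by the first $t$ cells, with $E_0=\{0\}$.

Cell $t$ is *tuned* to a number $\lambda_t\ge0$ as follows. As the only exception to these rules, the first length is always $\ell_1=3$.

- **Type I, $\lambda_t>1$.** Take $\ell_t=\max\{h,3/\sqrt{\lambda_t}\}$ and
$$
A_t=\frac{k_t}2\Big(\frac{y_t}{\sqrt{\ell_t}}-\frac{z_{t-1}+z_t}2\Big)^2,\qquad \frac1{k_t}+\frac1{\lambda_t\ell_t}=\frac{\ell_t}4. \tag{4}
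$$
Since $\lambda_t\ell_t^2\ge9$, we have $0<k_t\le8/\ell_t$. We set $\delta_t=0$.

- **Type II, $\lambda_t\le1$.** Take $\ell_t=h$ and
$$
A_t=\delta_t\sin y_t\sin z_t+\lambda_t^3\big(\cos(y_t/\lambda_t)-1\big),\qquad 0<\delta_t\le\frac{\tau h^{3/2}}{4t^2}.
$$
The second term is omitted if $\lambda_t=0$.

Define $F(\xi)=S(z)+\sum_tA_t$.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, with $c_0=10^{-3}$:*

1. *$\|\nabla^2F\|\le C_0/h^2$ and $\|\nabla^3F\|\le C_0$ everywhere.*
2. *$F(0)-\inf F\le7+6\sum_tw(\lambda_t)$.*
3. *If $N_*\ge2$ and $|z_t|\le\tau$ at the last two marked indices, then $\|\nabla F(\xi)\|>c_0$.*

**Proof.** 1. Each variable occurs in a bounded number of terms. The quadratic terms have Hessians of norm $\mathcal O(h^{-2})$, because $m_t,\ell_t\ge h$ and $k_t\le8/h$. The other terms have second and third derivatives bounded by absolute constants: $z_t=\zeta_t$ at marked indices, and $\delta_t\le h^{3/2}$ and $\lambda_t\le1$ in type II cells. Each non-quadratic term involves a single cell, so $\nabla^3F$ is block diagonal.

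2. We have $F(0)\le1/6+1/3$ and $\sum_t\delta_t\le\tau/2$. Hence
$$
F(0)-\inf F\le1+2\sum_t\ell_t+2\sum_{\text{type II}}\lambda_t^3 .
$$
Apart from the term $2\ell_1=6$, cell $t$ contributes at most $6w(\lambda_t)$.

3. Take $p$ from Lemma 4.1, and differentiate $F$ in the direction with $\dot z=p$, with $\dot y_t=\sqrt{\ell_t}(p_{t-1}+p_t)/2$ in type I cells and $\dot y_t=0$ in type II cells. This direction has Euclidean norm at most $\sqrt{17}$ and leaves the type I terms constant. The derivative is less than $-\tau+\sum_t\delta_t\le-\tau/2$. Finally, $\tau/(2\sqrt{17})>c_0$. ∎

The next lemma is the key step. It shows that a cell stops every solution of a system regularized by the shift to which it is tuned.

**Lemma 4.3.** *Let $\xi\in E_{t-1}$. Let $\Sigma\succeq0$ be the direct sum of a matrix on $E_{t-1}$ and a diagonal matrix. For $r\ge t$, denote its diagonal entry at $y_r$ by $\mu_r$. Assume that $\mu_t=\lambda_t$, and that every type II cell $r>t$ satisfies*
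$$
\mu_r=\lambda_r\quad\text{or}\quad 3r^3\delta_r^2\le|\mu_r-\lambda_r|. \tag{5}
$$
*If $(\nabla^2F(\xi)+\Sigma)\sigma\in E_{t-1}$, then $\sigma$ vanishes at $\zeta_t$ and on all cells after $t$.*

**Proof.** Denote the components of $\sigma$ by $\dot y_r$ and $\dot\zeta_r$. Put $\dot z_r=\dot\zeta_r/\sqrt{m_r}$ and $\dot z_0=0$. The rows belonging to cells $r\ge t$ have zero right-hand side, and $\xi$ vanishes on these cells.

*The rows $y_r$.* For a type I cell, this row gives
$$
\frac{\dot y_r}{\sqrt{\ell_r}}=\frac{k_r}{k_r+\mu_r\ell_r}\cdot\frac{\dot z_{r-1}+\dot z_r}2 . \tag{6}
$$
After this substitution, $A_r$ contributes $\theta_r(\dot z_{r-1}+\dot z_r)$ to the rows $z_{r-1}$ and $z_r$, where
$$
\theta_r=\frac{k_r\mu_r\ell_r}{4(k_r+\mu_r\ell_r)}\ge0 .
$$
For a type II cell, set $\theta_r=0$. Its row $y_r$ reads
$$
(\mu_r-\lambda_r)\dot y_r+\delta_r\dot z_r=0. \tag{7}
$$

*The rows $\zeta_r$.* Since $V''(0)=0$, the row $\zeta_r$ multiplied by $\sqrt{m_r}$ is
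$$
\frac{\dot z_r-\dot z_{r-1}}{\ell_r}+\theta_r(\dot z_r+\dot z_{r-1})+\frac{\dot z_r-\dot z_{r+1}}{\ell_{r+1}}+\theta_{r+1}(\dot z_r+\dot z_{r+1})+e_r\dot z_r+\delta_r\dot y_r=0 . \tag{8}
$$
Here $e_r\ge0$ comes from $\Sigma$, and the third and fourth terms are absent for $r=N$.

Multiply (8) by $\dot z_r$ and sum over $r\ge t$. For $r=t$, the first two terms contribute exactly $2\dot z_t^2/\ell_t$. Indeed, if cell $t$ has type I, then (4) and $\mu_t=\lambda_t$ give $\theta_t=1/\ell_t$, so $\dot z_{t-1}$ cancels. If it has type II, then (7) gives $\dot z_t=0$. Dropping nonnegative terms, we obtain
$$
\mathcal E:=\frac{\dot z_t^2}{\ell_t}+\sum_{r>t}\frac{(\dot z_r-\dot z_{r-1})^2}{\ell_r}\le-\sum_{r>t}\delta_r\dot y_r\dot z_r .
$$

By the Cauchy–Schwarz inequality, $\dot z_r^2\le3r\mathcal E$. A term on the right vanishes for a type I cell. By (7), it also vanishes for a type II cell with $\mu_r=\lambda_r$. In the remaining case, (7) and (5) bound it by
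$$
\frac{\delta_r^2\dot z_r^2}{|\mu_r-\lambda_r|}\le\frac{\mathcal E}{r^2}.
$$
Since $\sum_{r\ge2}r^{-2}<1$, we get $\mathcal E=0$. Thus $\dot z_r=0$ for all $r\ge t$. For $r>t$, it follows that $\dot y_r=0$, by (6) in type I and by (8) in type II. ∎

## 5 Complexity Analysis of Adaptive Regularization

We prove Theorem 2.1 by building the function while the algorithm runs.

**Proposition 5.1.** *Let $\mathcal B\ge1$, $N_0=\lfloor(\mathcal B+4)/h\rfloor$ and $n\ge14N_0^2+1$. For every deterministic algorithm there is a smooth $f:\mathbb R^n\to\mathbb R$ with*
$$
\|\nabla^2f\|\le C_0/h^2,\qquad\|\nabla^3f\|\le C_0,\qquad f(0)-\inf f\le6\mathcal B+31,
$$
*such that $\|\nabla f(x_t)\|>c_0$ whenever $\sum_{j<t}w(\lambda_j)\le\mathcal B$.*

**Proof.** An algorithm that stops is regarded as repeating its last call. The function will be
$$
f(x)=F(U^\top x)+\tfrac12\|x\|^2-\tfrac12\|U^\top x\|^2,
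$$
where $U$ has orthonormal columns $u_1,\dots,u_{2N}$ and $N\le N_0$.

*Construction.* At stage $t$ we receive $(x_t,v_t,M_t)$ and put $B_t=(I+M_t)^{-1}$. We choose the unit vectors $u_{2t-1}$ and $u_{2t}$ in turn. Each is orthogonal to

- $x_j$, $v_j$ and $B_jv_j$, for $j\le t$;
- $u_i$ and $B_ju_i$, for every previously chosen $u_i$ and every $j\le t$.

These are at most $7N_0^2$ linear conditions. We also require
$$
u_{2t-1}^\top B_tu_{2t-1}=\frac1{1+\lambda_t}. \tag{9}
$$
This is possible. The eigenvectors of $M_t$ with eigenvalue at most $\lambda_t$ span a space of dimension greater than $7N_0^2$, and so do those with eigenvalue at least $\lambda_t$. The admissible subspace meets both spaces nontrivially. Its unit sphere is connected, so the intermediate value (9) is attained.

We tune cell $t$ to $\lambda_t$. If it has type II, we choose $\delta_t$ small enough that (5), with $r=t$, holds for each of the finitely many values
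$$
\mu_t=\frac1{u_{2t-1}^\top B_ju_{2t-1}}-1,\qquad j<t .
$$

Let $T$ be the last index with $\sum_{t\le T}w(\lambda_t)\le\mathcal B$. It is recognized when call $T+1$ is received. We then replace that call by $(x_{T+1},0,0)$, and run further stages with this same call until two more indices have been marked. This takes at most $2\lceil1/h\rceil\le4/h$ stages, each of worth $h$. Hence $\sum_{t\le N}w(\lambda_t)\le\mathcal B+4$ and $N\le N_0$.

*Consistency.* We must check that, for $t\le T$, the answer of the final $f$ to call $t$ is determined by the first $t$ stages.

By construction, $\xi=U^\top x_t$ and $U^\top v_t$ lie in $E_{t-1}$. The terms of $F$ belonging to cells after $t$ involve only $\zeta_t$ and later variables. Their values and gradients vanish when these variables are zero. So $f(x_t)$, $\nabla f(x_t)$ and $\nabla^2f(x_t)v_t$ are determined.

For the linear system, let $\mathcal H=\nabla^2F(\xi)$, $C=U^\top B_tU$ and $\Sigma=C^{-1}-I$. Since $0\prec C\preceq I$, we have $\Sigma\succeq0$. The matrix of the system is $B_t^{-1}+U(\mathcal H-I)U^\top$. Setting $\sigma=U^\top s$ shows that its solutions are exactly the vectors
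$$
s=B_t\big(v_t-U(\mathcal H-I)\sigma\big),\qquad\text{where}\quad(\mathcal H+\Sigma)\sigma=C^{-1}U^\top B_tv_t. \tag{10}
$$

The orthogonality conditions make $C$, and hence $\Sigma$, the direct sum of a matrix on $E_{t-1}$ and a diagonal matrix. They also place $C^{-1}U^\top B_tv_t$ in $E_{t-1}$. By (9) and the choice of the later $\delta_r$, Lemma 4.3 applies.

Every $\sigma$ in (10) is therefore supported on $E_{t-1}$ and $y_t$. For vectors with this support, $\mathcal H\sigma$ and $\Sigma\sigma$ lie in $E_t$ and depend only on the first $t$ stages. The whole solution set is thus determined at stage $t$.

*Conclusion.* The bounds on $f$ follow from items 1 and 2 of Lemma 4.2. For $t\le T+1$, the vector $U^\top x_t$ lies in $E_T$, so it vanishes at the last two marked indices. Item 3 gives $\|\nabla f(x_t)\|\ge\|\nabla F(U^\top x_t)\|>c_0$. ∎

**Proof of Theorem 2.1.** Consider $\tilde f(x)=\alpha f(x/\beta)$, with
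$$
\beta=\Big(\frac{C_0\epsilon}{c_0L_2}\Big)^{1/2},\qquad\alpha=\frac{\beta\epsilon}{c_0},\qquad h^2=\frac{C_0\alpha}{\beta^2L_1},\qquad\mathcal B=\frac{\Delta/\alpha-31}6. \tag{11}
$$
Then $\alpha/\beta^2\asymp\gamma$, $h^2\asymp1/\kappa$ and $\Delta/\alpha\asymp K$. Assumption 2.1 ensures that $h\le1$, $\mathcal B\ge1$ and $\mathcal B\asymp K$.

A call $(x,v,M)$ to $\tilde f$ is equivalent to the call $(x/\beta,v,\beta^2M/\alpha)$ to $f$. We apply Proposition 5.1 to the rescaled algorithm. Then $\tilde f\in\mathcal F$, and $\|\nabla f\|>c_0$ becomes $\|\nabla\tilde f\|>\epsilon$. Since $w(\beta^2\lambda/\alpha)\asymp W(\lambda)$, inequality (1) follows. ∎

## 6 Algorithms Using Unregularized Newton Systems

When $M=0$, the function can be fixed in advance and its quadratic part can be made positive definite. We first give a reduction for randomized algorithms. It combines flat regions around the origin, as in [18], with a reduction to Krylov spaces of Gaussian vectors, related to that of [8].

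**Lemma 6.1.** *On $\mathbb R^{2N}$, let $F(\xi)=\frac12\xi^\top A\xi+\Phi(\xi)$ with $\Phi(\xi)=\sum_j\varphi_j(\xi_j)$. Assume that:*

- *$A\succ0$, and both $A$ and $A^{-1}$ are block tridiagonal with $2\times2$ blocks;*
- *each $\varphi_j$ is smooth, has bounded second and third derivatives, and satisfies $\varphi_j''(0)=0$;*
- *$\varphi_j=0$ on $[-\tau,\tau]$ for $j>2$, and $\xi^\top\nabla\Phi(\xi)\ge-C\|\xi\|$ for some constant $C$.*

*For all $T\ge1$ and $\eta>0$, there is a smooth function $f$ on a Euclidean space with the following properties.*

1. *$f(0)=F(0)$ and $\min f=\min F$, and $f$ has a minimizer with the same norm as a minimizer of $F$. The suprema of $\|\nabla^2f\|$ and $\|\nabla^3f\|$ exceed those for $F$ by at most $\eta$. If $\Phi$ is convex, then $\nabla^2f\succ0$.*
2. *For every randomized algorithm using $M=0$, there is an orthogonal map $O$ such that the following holds with probability at least $1/2$ in the run on $f(O\,\cdot)$. For each $t\le T$, some $\xi$ with $|\xi_j|\le\tau$ for all $j>2T$ satisfies*
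$$
f(Ox_t)\ge F(\xi),\qquad\|\nabla f(Ox_t)\|\ge\|\nabla F(\xi)\| .
$$

**Proof.** *The function.* The variable is a $2N\times n'$ matrix $X$, with the Frobenius norm. Let $Q(X)=\operatorname{tr}(X^\top AX)$, and regard $\Phi$ as a function of the first column $Xe_1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $\rho$, set
$$
f(X)=\tfrac12Q(X)+\chi\big(\rho^{-1}\log Q(X)\big)\,\Phi(Xe_1),
$$
with the cutoff equal to $1$ at $X=0$. In this proof, the constants in $\mathcal O$ depend on $F$ and $\chi$, but not on $\rho$ or $n'$.

For $k=1,2,3$, the $k$-th derivative of the cutoff is $\mathcal O(\rho^{-1}\|X\|^{-k})$ and vanishes where $Q\le e^\rho$. Where $Q\ge e^\rho$, we have $\|\nabla^k\Phi\|=\mathcal O(\|X\|^{2-k})$ for $k=0,1,2$. Consequently,
$$
\nabla f=AX+\chi\nabla\Phi+\mathcal O(\|X\|/\rho),\quad\nabla^2f=A+\chi\nabla^2\Phi+\mathcal O(1/\rho),\quad\nabla^3f=\chi\nabla^3\Phi+\mathcal O(1/\rho).
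$$
Since $\nabla^2F(0)=A\succ0$ and $0\le\chi\le1$, the claims on derivatives in item 1 hold for large $\rho$.

The assumption on $\nabla\Phi$ gives $\Phi(\xi)\ge\Phi(0)-C\|\xi\|$, so $F$ is coercive. It also shows that $f(X)$ and $\langle\nabla f(X),X\rangle$ are both at least $Q(X)/4$ on $\{Q\ge e^\rho\}$, once $\rho$ is large. We fix $\rho$ so large that the minimizers of $F$ satisfy $\xi^\top A\xi<e^\rho$, and that
$$
f(X)\ge F(0)\quad\text{and}\quad\|\nabla f(X)\|\ge\|\nabla F(0)\|\qquad\text{when }Q(X)\ge e^\rho. \tag{12}
$$
On $\{Q\le e^\rho\}$, the function $f$ is $F(Xe_1)$ plus a positive definite quadratic form in the other columns. Thus
$$
f(X)\ge F(Xe_1)\quad\text{and}\quad\|\nabla f(X)\|\ge\|\nabla F(Xe_1)\|\qquad\text{when }Q(X)\le e^\rho, \tag{13}
$$
and item 1 follows.

*Reduction to a linear span.* Let $O$ be Haar distributed, and sample it progressively. At each call, first sample $Ox_t$ and $Ov_t$. Then compute the answer of $f$, and sample the preimages under $O$ of its vectors. A solution set is represented by a point and a basis.

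Given the history, $O$ is uniform among the orthogonal maps that agree with the values sampled so far. The image of a new vector is therefore a combination of known images and of the projection of a fresh Gaussian onto their orthogonal complement. Hence there are independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{2T}$ such that $Ox_t$ and $Ov_t$ lie in the span of these matrices and of the previous answers of $f$.

Let $Y\subset\mathbb R^{n'}$ be the span of all the rows of all the $\Gamma_i$. It is a uniformly distributed subspace of dimension at most $4NT$, so its projector satisfies $\mathbb E\|\Pi_Ye_1\|^2\le4NT/n'$. For large $n'$, with probability at least $1/2$,
$$
\|\Pi_Ye_1\|\cdot\max\{\|X\|:Q(X)\le e^{2\rho}\}\le\tau/2 .
$$
We work on this event.

*Progress of the algorithm.* For $k\ge1$, let $\mathcal W_k$ be the space of matrices whose rows of index greater than $2k$ lie in $Y$. It contains every $\Gamma_i$, and $A^{\pm1}\mathcal W_k\subset\mathcal W_{k+1}$. We claim that a call $(X,Z,0)$ with $X,Z\in\mathcal W_k$ has all its answer vectors in $\mathcal W_{k+1}$.

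If $Q(X)>e^{2\rho}$, then $f=Q/2$ near $X$ and the claim is clear. Otherwise $|X_{j1}|\le\tau/2$ for $j>2k$, so $\nabla\Phi$ and the range of $\nabla^2\Phi$ lie in $\mathcal W_k$. Differentiating $f$ gives
$$
\nabla f=aAX+\chi\nabla\Phi,\qquad\nabla^2f=aA+\chi\nabla^2\Phi+\mathcal R,
$$
where $a=1+\mathcal O(1/\rho)\ne0$ and the range of $\mathcal R$ lies in $\operatorname{span}\{AX,\nabla\Phi\}$. This proves the claim for the gradient and the Hessian-vector product. Any solution of $\nabla^2f(X)s=Z$ satisfies $As\in\operatorname{span}\{AX\}+\mathcal W_k$. Hence $s\in\mathcal W_{k+1}$ as well.

By induction, $X=Ox_t$ lies in $\mathcal W_T$ for every $t\le T$. If $Q(X)\le e^\rho$, take $\xi=Xe_1$ and use (13). Otherwise take $\xi=0$ and use (12). Averaging over $O$ gives one fixed $O$ that satisfies item 2. ∎

**Proof of Theorem 2.4.** Fix a smooth even function $\omega$ with $\omega=0$ on $[-\tau,\tau]$, $0\le\omega''\le1$, and $\omega''=1$ outside $[-2\tau,2\tau]$. With $z_t=\zeta_t/\sqrt{m_t}$ and $z_0=1$, define
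$$
F_\delta(\xi)=\sum_{t=1}^N\frac{(z_t-z_{t-1}+\delta y_t)^2}{2\ell_t}+\frac\delta2\|\zeta\|^2+\eta\sum_{t=1}^N\omega(y_t)+\sum_{t\text{ marked}}V(z_t).
$$

For $\delta>0$, the homogeneous part of the first two terms has matrix $A=P^\top DP$. Here $D$ is positive diagonal, and $P$ replaces each $y_t$ by $z_t-z_{t-1}+\delta y_t$, with $z_0$ read as $0$. Both $P$ and $P^{-1}$ are block lower bidiagonal, so both $A$ and $A^{-1}$ are block tridiagonal. The affine part involves only the first cell. Since $V'$ is bounded and $y\omega'(y)\ge0$, Lemma 6.1 applies to $F_\delta$.

We compare $F_\delta$ with $F_0$ as $\delta\to0$, all other parameters being fixed. Both $F_0(\xi)$ and $\xi^\top\nabla F_0(\xi)$ grow quadratically, and $F_\delta-F_0$ is a quadratic polynomial whose coefficients tend to zero. For small $\delta$, all points with $F_\delta\le1$ or $\|\nabla F_\delta\|\le1$ therefore lie in one compact set. On that set, $F_\delta$ and its gradient converge uniformly to $F_0$ and its gradient.

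*Item 1.* Take $\eta=1$, $\ell_1=3$ and $\ell_t=h$ for $t>1$. Choose $N=1+(N_*-1)\lceil1/h\rceil$, so that there are $N_*$ marked indices. The last two exceed $T=(N_*-2)\lceil1/h\rceil$.

We have $F_0=S(z)+\sum_t\omega(y_t)$. If $|z_t|\le\tau$ at the last two marked indices, Lemma 4.1 gives $\|\nabla F_0\|>\tau/3$. For small $\delta$, it follows that $\|\nabla F_\delta\|>c_0$ at all such points. Also, $F_\delta(0)-\inf F_\delta\le1+2N_*$.

After enlarging the absolute constant $C_0$, the function from Lemma 6.1 satisfies $\|\nabla^2f\|\le C_0/h^2$ and $\|\nabla^3f\|\le C_0$. Rescale it as in (11), and let $N_*$ be the largest integer with $1+2N_*\le\Delta/\alpha$. The rescaled function belongs to $\mathcal F$, and $T\asymp K\sqrt\kappa$. Item 2 of Lemma 6.1 gives the claim.

*Item 2.* Omit the terms $V$, and take $\ell_t=m_t=1$, $N=T+1$ and $\eta\le1/2$. Now $\Phi$ is convex. The minimum of $F_0$ is $0$, and its minimizers satisfy $z_t=1$ and $|y_t|\le2\tau$ for all $t$. If $|z_N|\le\tau$, the Cauchy–Schwarz inequality gives $F_0\ge(1-\tau)^2/(2N)$.

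For small $\delta$, the minimizer of $F_\delta$ therefore has norm at most $2\sqrt N$, and
$$
F_\delta(\xi)-\min F_\delta\ge\frac1{3N}\qquad\text{whenever }|z_N|\le\tau .
$$
The function from Lemma 6.1 satisfies $0\prec\nabla^2f\preceq5I$ and $\|\nabla^3f\|=\mathcal O(\eta)$.

Replace it by $\frac15L_1b^2f(x/b)$, with $b=R/(2\sqrt N)$. The gradient is then $L_1$-Lipschitz and the minimizer has norm at most $R$. The Hessian is $L_2$-Lipschitz if $\eta$ was chosen small enough, before $\delta$. The gap $1/(3N)$ becomes $L_1R^2/(60N^2)$, and item 2 of Lemma 6.1 completes the proof. ∎

## 7 Conclusions

We have determined, up to absolute constants, what a regularized Newton solve is worth to a deterministic algorithm for smooth nonconvex optimization. The answer depends only on the median eigenvalue of the regularization. At the level $\sqrt{L_2\epsilon}$, a line search with one linear system per iteration is optimal and needs no angle condition. Without regularization, exact Newton solves do not improve the first-order worst case, for convex or nonconvex functions, even with randomization. Optimal bounds for unregularized Newton directions, such as that of [1], therefore need an extra assumption.

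The lower bounds concern high dimension and access to the Hessian through products and solves. Operations on its entries, such as modified Cholesky factorizations, are outside the model. Two questions remain open: whether random nonzero shifts can beat Theorem 2.1, and what the sharp dependence on a small positive shift is for convex problems.
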